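# Optimal Reward Distance Comparisons at Every Level of Transition Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct reward comparisons assess whether two reward functions induce similar behavior without training a policy for either. The rewards are often known only on a sparse sample of transitions. This paper determines how accurately they can then be compared, for every sample size and every distribution of the sample over states, up to factors polynomial in the horizon and in the logarithm of the problem size. We assume bounded rewards and independent transitions from a stationary or episodic visitation distribution. The state marginal is known and the dynamics are not.

The optimum is attained by a new pseudometric, the Frozen Transition Reward Distance (FTRD), whose estimator runs in nearly linear time and returns exactly zero on equivalent rewards. The matching lower bound applies to every shaping-invariant distance with the same regret guarantee. If each of $n$ states is covered with probability $q$, the optimal error is $n^{-\frac12\min\{1,\log\gamma/\log q\}}$ up to logarithms, so the critical coverage equals the discount factor $\gamma$. In contrast, the standard value-based and least-squares distances cannot be estimated at any polynomial rate at any fixed $q<1$.

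## 1 Introduction

A reward function specifies a task, and many numerically different rewards specify the same one. In particular, potential shaping leaves the ordering of policies unchanged (Ng et al., 1999). A useful distance between rewards must ignore shaping, and a small distance should guarantee that optimizing one reward does well under the other. Direct comparisons, beginning with EPIC (Gleave et al., 2021), aim to provide such a distance without policy learning.

Nyanhongo et al. (2025) identified *transition sparsity* as an obstacle to this program. Removing shaping requires averages of rewards over transitions, and in a finite dataset most of those transitions are missing. Their SRRD pseudometric reduces the resulting error in experiments. Its analysis assumes that missing forward transitions, those that follow the dynamics, are negligible, and its error bound does not decrease with the sample size. This leaves open how much coverage a reliable comparison requires, and which distance makes the best use of it.

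The answer comes from a competition between two rates. Evidence that two rewards differ takes the form of two paths from a common state along which their difference accumulates unequally. If each state is covered with probability $q$, two paths of length $k$ survive with probability about $q^{2k}$. A discrepancy that first appears at depth $k$ has squared size about $\gamma^{2k}$. The cost of sparsity is therefore governed by the ratio $\gamma/q$.

**Contributions.** We introduce FTRD, a shaping-invariant pseudometric that bounds regret and uses only feasible transitions. Our main result, Theorem 1, gives an explicit formula for its estimation error under any state marginal. It also shows that no distance with the same guarantees can be estimated substantially better. Four further results describe the main regimes.

- Under uniform sampling, an average of $\log\frac1{1-\gamma}$ transitions per state is the threshold for the parametric rate, whatever the number of actions.
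- With only $n^{1-\alpha}$ transitions, so that almost every state is uncovered, the optimal worst-case error is about $\gamma^{1/(2\alpha)}$.
- Equivalence can be tested at the optimal resolution with no knowledge of the sampling distribution.
- The VAL, VALPotential and MinimalPotential distances of Skalse et al. (2024) have estimation error at least $n^{-O(1/\log\log n)}$ at every fixed coverage (Theorem 2).

## 2 Related Works

EPIC, DARD (Wulfe et al., 2022) and SRRD remove shaping with fixed combinations of reward averages, some of which involve transitions that may never occur. The STARC framework (Skalse et al., 2024) gives distances that bound regret from both sides, using value functions or least-squares projections. Its guarantees concern the exact distances. Jenner et al. (2022) show that a reward is pure shaping exactly when all infinite trajectories from a common state have equal returns. Our estimator can be read as a quantitative, finite-sample form of that criterion. We know of no earlier minimax analysis of reward comparison from a sparse sample.

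Other works estimate a single quantity from too few samples to learn the model. Kong and Valiant (2018) estimate the residual error of linear regression from sublinearly many samples, with an exponent that depends logarithmically on the accuracy, as in our Corollary 2. Their moment assumptions exclude the two-sparse regressors that arise from shaping. Kong et al. (2020) and Ma et al. (2021) study value estimation in bandits. Klusowski and Wu (2018) give minimax rates for counting a fixed motif in a subsampled graph. Polyanskiy et al. (2017) find a transition between parametric and slower polynomial rates in population recovery.

Several of our tools are classical. These are inverse-probability weighting (Horvitz and Thompson, 1952), telescoping over truncation levels (Giles, 2008; Rhee and Glynn, 2015), and moment-matching lower bounds (see Wu and Yang, 2016). Assigning each state a random successor appears in Wilson (1996), and fixing a simulator's randomness appears in Ng and Jordan (2000). Here that device defines the distance itself.

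## 3 Preliminaries

This section fixes the environment model, the requirements on a comparison, and the sampling process. Logarithms are natural. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 3.1 Markov Decision Processes

Consider a finite Markov Decision Process (MDP) with a set $\mathcal S$ of $n$ non-terminal states, a terminal state $\bot$, an initial distribution, and a discount factor $\gamma\in[\frac12,1)$. Write $H=1/(1-\gamma)$. No reward accrues after $\bot$ is reached. For a transition $z=(s,a,s')$ and a policy $\pi$, the occupancy and the normalized return are

$$d^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(z_t=z),\qquad J_R(\pi)=\sum_z d^\pi(z)R(z).$$

The **coverage distribution** is $\mathcal D(s,a,s')=\nu(s)P(a,s'\mid s)$. Here $\nu$ is a positive distribution on $\mathcal S$, and $P$ combines a sampling policy with the dynamics. We write $\|\cdot\|_{\mathcal D}$ for the $L^2(\mathcal D)$ norm, and assume that

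$$\sum_{s,a}\nu(s)P(a,x\mid s)\le\nu(x)\qquad\text{for all }x\in\mathcal S.\tag{1}$$

This holds when $\nu$ is stationary under the sampling policy. It also holds when $\nu$ is proportional to the expected visit counts of complete episodes.

An **instance** consists of an MDP, a coverage distribution satisfying (1), and rewards $R_A,R_B$ with values in $[0,1]$. A policy is **$K$-covered** if $d^\pi\le K\mathcal D$.

### 3.2 Policy Invariance and Admissible Comparisons

For a potential $\phi$ with $\phi(\bot)=0$, write $\nabla\phi(s,a,s')=\gamma\phi(s')-\phi(s)$. Two rewards are **equivalent** if their difference equals some $\nabla\phi$ on the support of $\mathcal D$.

**Definition 1 (Admissible Comparison).** A nonnegative function $\delta$ of the instance is *admissible* if it satisfies two conditions.

1. It vanishes when $R_A$ and $R_B$ are equivalent.
2. For every $K>0$ and all $K$-covered policies $\pi,\pi'$ with $J_{R_B}(\pi')\ge J_{R_B}(\pi)$,
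$$J_{R_A}(\pi)-J_{R_A}(\pi')\le2\sqrt K\,\delta.\tag{2}$$

Condition (2) is the $L^2$ form of the coverage-based regret bounds of Gleave et al. (2021) and Nyanhongo et al. (2025).

We also refer to three canonicalizations from Skalse et al. (2024). Let $V$ be the value function of $R$ under the uniform policy. **VALPotential** maps $R$ to $R+\nabla V$, and **VAL** further averages this over $s'$ given $(s,a)$. **MinimalPotential** maps $R$ to the $R+\nabla\phi$ of least norm, which we take to be $\|\cdot\|_{\mathcal D}$.

### 3.3 Unsampled Transitions

A **reward sample** of expected size $m\ge1$ consists of a Poisson$(m)$ number of independent draws from $\mathcal D$, each labeled with both rewards. The numbers of transitions leaving the different states are then independent Poisson variables with means $\lambda(s)=m\nu(s)$. A state is **covered** if its number is positive, which has probability

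$$q(s)=1-e^{-\lambda(s)}.$$

An estimator sees the sample and knows $\gamma$, $m$ and $\nu$. It does not know $P$. Its *error* is its root mean squared error.

**Definition 2 (Resolution).** Let $M(q)=m\,\nu\{s:q(s)\le q\}$ be the expected number of sampled transitions that leave states of coverage at most $q$. The resolution $\varepsilon=\varepsilon(\nu,m)$ is given by

$$\boxed{\ \varepsilon^2=\frac1m\,\sup_{0<q\le\gamma}\bigl(1+M(q)\bigr)^{1-\log\gamma/\log q}\ }\tag{3}$$

Since $0\le M(q)\le m$, we have $m^{-1/2}\le\varepsilon\le\sqrt2$. States with coverage above $\gamma$ do not enter the supremum.

## 4 Approach: Frozen Transition Reward Distance (FTRD)

A value function averages over walks that may return to a state many times, making a fresh random choice on each visit. Reproducing such a walk requires many samples from one state, which a sparse dataset rarely provides. We instead let each state make one random choice and keep it. Returns along the resulting paths still remove shaping exactly.

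**Definition 3 (Frozen Canonical Reward).** A *table* $F$ assigns to each $s\in\mathcal S$ an independent transition $F_s\sim P(\cdot\mid s)$. Let $V_F(s)$ be the discounted sum of $R$ along the path that starts at $s$ and always follows $F$, with $V_F(\bot)=0$. Define

$$C_F(R)=R+\nabla V_F,\qquad \|R\|_*^2=\mathbb E_F\|C_F(R)\|_{\mathcal D}^2,\qquad D_{\rm FTRD}(R_A,R_B)=\|R_A-R_B\|_*.$$

**Proposition 1 (FTRD is Invariant to Shaping and Bounds Regret).** *The function $D_{\rm FTRD}$ is an admissible pseudometric. Moreover,*

$$\min_\phi\|R+\nabla\phi\|_{\mathcal D}\ \le\ \|R\|_*\ \le\ 3H^2\min_\phi\|R+\nabla\phi\|_{\mathcal D},$$

*so it vanishes exactly on equivalent pairs.*

*Proof.* See Appendix A.1.

### 4.1 Sample-Based Approximation

Let $|R|\le1$, and draw $z=(s,a,s')\sim\mathcal D$ independently of $F$. The pair $(z,F)$ determines a **fork** with two arms starting at the root $s$. One arm takes $z$ and then follows $F$. The other follows $F$ from the start. The difference of their discounted returns is $X=C_F(R)(z)$, so $\|R\|_*^2=\mathbb EX^2$.

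Let $X_k$ be the same difference over the first $k$ steps. Let $A_k\subseteq\mathcal S$ be the set of states from which these steps are taken, so $|A_k|\le2k-1$ for $k\ge1$. The later steps can change $X_k$ by at most $\tau_k=2H\gamma^k$. Hence

$$Y_k=\max\{|X_k|-\tau_k,\,0\}$$

is a lower bound on $|X|$ that can be read from the first $k$ steps. We estimate the increments of $Y_k^2$, one depth at a time. The parameters are

$$L=\lceil H\log(12/\varepsilon)\rceil,\qquad Q=e\,m\varepsilon^2,\qquad q_k=\gamma\,Q^{-1/(2k)},\qquad \lambda_k=-\log(1-q_k),$$

and $p_k=\Pr(\mathrm{Poisson}(\lambda_k)\ge2)$. A state is **$k$-heavy** if $q(s)>q_k$.

**Definition 4 (Sample-Based FTRD).** Give each sampled transition leaving $s$ an independent uniform time stamp in $[0,\lambda(s)]$. For each $k=1,\dots,L$, mark out $B_s=\lfloor\lambda(s)/\lambda_k\rfloor$ disjoint intervals of length $\lambda_k$ at every $k$-heavy state. Call these intervals *cells*, and list their transitions in time order. A *level-$k$ probe* proceeds as follows.

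1. Draw a root $s\sim\nu$. On first reaching a state $x$, choose one of its cells uniformly and use the first entry of that cell as $F_x$. Use the second entry of the root's cell as $z$.
2. Follow both arms for $k$ steps or until they terminate. Return $0$ if a required state is not $k$-heavy or a required entry is missing.
3. Otherwise return $(Y_k^2-Y_{k-1}^2)\big/\bigl(p_kq_k^{|A_k|-1}\bigr)$.

Let $\bar U_k$ be the average of $\lceil m\rceil$ level-$k$ probes, run with independent choices on the same stamped sample. Set

$$\hat N(R)=\Bigl(\sum_{k=1}^L\bar U_k\Bigr)^{1/2},\qquad \hat D_{\rm FTRD}=\hat N(R_A-R_B).$$

Once the parameters are computed, this takes $O(mL^2)$ lookups and random draws. It solves no linear system and performs no Bellman iteration.

### 4.2 Optimal Estimation Error

**Theorem 1 (Optimal Comparison Under Transition Sparsity).** *Fix any $\gamma\in[\frac12,1)$, any state marginal $\nu$ and any $m\ge1$. Let $\varepsilon$ be the resolution (3).*

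*(a) On every instance with marginal $\nu$,*

$$\bigl(\mathbb E(\hat D_{\rm FTRD}-D_{\rm FTRD})^2\bigr)^{1/2}\ \le\ \eta:=C\,H^{7/2}\,\varepsilon\log^2(12/\varepsilon).$$

*If the rewards are equivalent, then $\hat D_{\rm FTRD}=0$ with probability one.*

*(b) For every admissible comparison $\delta$ and every estimator $\hat\delta$, some instance with marginal $\nu$, two actions and deterministic dynamics satisfies*

$$\Pr\left(|\hat\delta-\delta|\ \ge\ \frac{c\,\varepsilon}{H^{5/2}\log^2(2nmH)}\right)\ \ge\ \frac14.$$

*Proof.* See Appendices A.2 and A.3.

Part (a) requires no mixing assumption and does not depend on the number of actions. Part (b) ranges over distances as well as estimators. It therefore limits any future canonicalization that is invariant to shaping and satisfies (2).

## 5 Coverage Regimes and Comparison with Existing Distances

The four corollaries below are proved in Appendix A.4.

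### 5.1 Critical Coverage

**Corollary 1.** *Let $\nu$ be uniform and $m=\lambda n$, with $\gamma$ and $\lambda>0$ fixed. Put $q=1-e^{-\lambda}$. Up to factors polylogarithmic in $n$, the smallest worst-case error of any admissible comparison is*

$$n^{-1/2}\quad\text{if }q\ge\gamma,\qquad\qquad n^{-\log\gamma/(2\log q)}\quad\text{if }q<\gamma,$$

*and FTRD attains it.*

The threshold $q=\gamma$ corresponds to $\lambda=\log H$. This is about $1.2$ transitions per state for $\gamma=0.7$, the discount in the sparsity experiments of Nyanhongo et al. (2025), and about $4.6$ for $\gamma=0.99$.

Below the threshold, the hard instances have $K$ polylogarithmic in $n$. The exponent there is therefore unchanged if $\sqrt K$ in (2) is replaced by a larger fixed power of $K$.

**Corollary 2 (Fewer Transitions than States).** *Fix $\gamma$ and $\alpha\in(0,1)$, and let $m=n^{1-\alpha}$ with $n$ sufficiently large. For every $\nu$, the error of $\hat D_{\rm FTRD}$ is at most $(H/\alpha)^C\gamma^{1/(2\alpha)}$. For uniform $\nu$, every estimator of every admissible comparison has worst-case error at least $(H/\alpha)^{-C}\gamma^{1/(2\alpha)}$.*

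### 5.2 Unknown Coverage and Scale Invariance

**Corollary 3 (Testing Equivalence).** *Consider the test that accepts if some potential with $|\phi|\le H$ satisfies $R_A-R_B=\nabla\phi$ on every sampled transition. It always accepts equivalent rewards. On any other instance, it accepts with probability at most $\eta^2/D_{\rm FTRD}^2$.*

This test uses neither $\nu$ nor $m$. The proof of Theorem 1(b) is a lower bound for testing equivalence, so the test has the optimal resolution, up to the factors in Theorem 1, for all $\nu$ simultaneously.

Like EPIC and STARC, FTRD can also be made invariant to positive rescaling.

**Corollary 4 (Normalized Distance).** *Suppose that $\|R_A\|_*,\|R_B\|_*\ge r$ for some $r\in(0,1]$. Then*

$$\frac12\left\|\frac{R_A}{\|R_A\|_*}-\frac{R_B}{\|R_B\|_*}\right\|_*$$

*can be estimated within $CHL\eta/r^2$ with probability at least $0.9$.*

### 5.3 Value-Based and Least-Squares Distances

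**Theorem 2.** *Fix $\gamma$ and any $\lambda>0$. Let $\nu$ be uniform, let $m=\lambda n$, and let $n$ be a sufficiently large multiple of four. Let $\mathsf C$ be VAL, VALPotential or MinimalPotential. Every estimator of $\|\mathsf C(R_A)-\mathsf C(R_B)\|_{\mathcal D}$ has worst-case error at least*

$$n^{-C_\gamma/\log\log n},$$

*where $C_\gamma$ depends only on $\gamma$. The same holds if the canonical rewards are first normalized, even when their squared norms are at least $1/8$.*

*Proof.* See Appendix A.5.

By Proposition 1, FTRD and the MinimalPotential distance agree within a factor $3H^2$. For $\lambda\ge\log H$, the first can nevertheless be estimated with error $n^{-1/2+o(1)}$, and the second only with error $n^{-o(1)}$.

## 6 Conclusion and Future Work

This paper characterizes the accuracy of direct reward comparison under transition sparsity through the resolution (3), and gives a distance and an estimator that attain it. Under uniform sampling, sparsity changes the error exponent exactly when state coverage falls below the discount factor.

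Several questions remain. The powers of $H$ and of the logarithms are not optimized, and we report no experiments. Estimation, unlike testing, uses the state marginal $\nu$. The model assumes that both rewards are observed without noise on independent transitions. Complete rollouts carry additional information and would need their own lower bound. Finally, like EPIC and SRRD, FTRD does not identify rewards that differ only by a redistribution over next states with the same conditional mean. It is open whether that further invariance is compatible with the same rates in stochastic environments.

## A Derivations and Proofs

### A.1 Properties of the Frozen Canonical Reward

**Lemma 1 (First Visits).** *Let $x_0$ be independent of $F$, with $\Pr(x_0=x)\le\nu(x)$ for all $x\in\mathcal S$. Let $x_0,x_1,\dots$ follow $F$. Then for all $t$ and all $x\in\mathcal S$,*

$$\Pr(x_0,\dots,x_t\text{ are distinct and }x_t=x)\le\nu(x).$$

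*Proof.* A sequence of distinct states consults distinct entries of $F$. It therefore has the same probability as under the Markov chain $P$. Sum over such sequences and apply (1) $t$ times. ∎

By (1), the lemma applies to both $x_0=s$ and $x_0=s'$ when $(s,a,s')\sim\mathcal D$. A path that follows $F$ meets no new state after its first repetition. A union bound over the two arms gives

$$\Pr(x\in A_k)\le2k\,\nu(x).\tag{4}$$

**Proof of Proposition 1.** The map $C_F$ is linear, so $\|\cdot\|_*$ is a seminorm. If $R=\nabla\phi$ on the support of $\mathcal D$, telescoping gives $V_F=-\phi$. Hence $C_F(R)=0$ on that support. Every $C_F(R)$ has the form $R+\nabla\phi$, which gives the lower inequality.

For the upper inequality, invariance lets us replace $R$ by its representative of least norm. A state first visited at time $t$ receives total discount weight at most $H\gamma^t$, so

$$|V_F(x_0)|\le\sum_{t\ge0}H\gamma^t\,|R(F_{x_t})|\;\mathbf 1\{x_0,\dots,x_t\text{ are distinct and non-terminal}\}.$$

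On the indicated event, $F_{x_t}$ has not been consulted before. Lemma 1 and Minkowski's inequality give $\|V_F(x_0)\|_2\le H^2\|R\|_{\mathcal D}$ for $x_0\in\{s,s'\}$. Thus $\|R\|_*\le(1+2H^2)\|R\|_{\mathcal D}$.

For (2), put $R=R_A-R_B$. Shaping shifts the returns of all policies by the same amount, so for every $F$,

$$J_{R_A}(\pi)-J_{R_A}(\pi')\le J_R(\pi)-J_R(\pi')=\sum_z\bigl(d^\pi(z)-d^{\pi'}(z)\bigr)C_F(R)(z)\le2\sqrt K\,\|C_F(R)\|_{\mathcal D}.$$

The last step is Cauchy–Schwarz, since each occupancy has mass at most one and is at most $K\mathcal D$. Average over $F$ and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 1(a)

We bound the error of $\hat N(R)$ for an arbitrary reward with $|R|\le1$.

**Truncation.** We have $|X_k-X_{k-1}|\le2\gamma^{k-1}=\tau_{k-1}-\tau_k$ and $|X-X_k|\le\tau_k$. Therefore

$$0=Y_0\le Y_1\le\cdots,\qquad Y_k\le|X|\le Y_k+2\tau_k.\tag{5}$$

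All probes are thus nonnegative. If $R$ is pure shaping, then $X=0$ and every probe returns zero.

**Thresholds.** The $q_k$ increase with $k$ and stay below $\gamma$, so $\lambda_k\le\log H$. Their definition gives

$$\gamma^{2k}q_k^{-2k}=Q,\qquad 1-\frac{\log\gamma}{\log q_k}=\frac{\log Q}{2k\log(1/q_k)}.\tag{6}$$

By (3), $(1+M(q_k))^{1-\log\gamma/\log q_k}\le m\varepsilon^2\le Q$. Taking logarithms and dividing by $\log Q\ge1$ yields

$$M(q_k)\le q_k^{-2k}.\tag{7}$$

**Bias.** Let $E_k$ be the event that every state in $A_k$ is $k$-heavy. These events decrease with $k$. Let $\kappa$ be the largest $k\le L$ for which $E_k$ holds, or $0$ if there is none. Put

$$Z_k=(Y_k^2-Y_{k-1}^2)\mathbf 1_{E_k},\qquad \sigma^2=\sum_{k=1}^L\mathbb EZ_k=\mathbb EY_\kappa^2.$$

By (4) and (7), $\Pr(E_k^c)\le2k\,q_k^{-2k}/m$. Also $\tau_{k-1}\le4H\gamma^k$ and $\gamma^L\le\varepsilon$. With (6), these give

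$$\mathbb E\tau_\kappa^2\le\tau_L^2+\sum_{k=1}^L\tau_{k-1}^2\Pr(E_k^c)\le4H^2\varepsilon^2+\frac{32H^2Q}{m}\sum_{k=1}^Lk\le CH^2L^2\varepsilon^2.$$

It follows from (5) that

$$0\le\|R\|_*-\sigma\le2\|\tau_\kappa\|_2\le CHL\varepsilon.\tag{8}$$

**Mean of a probe.** Fix $k$. The cells contain independent Poisson$(\lambda_k)$ numbers of transitions. We may regard a cell at $x$ as an infinite list of independent draws from $P(\cdot\mid x)$, of which an independent Poisson number is visible.

Run a probe on the full lists, stopping if it requires a state that is not $k$-heavy. Its *transcript* records its root, its cell choices and the entries it reads. Complete the table, and $z$ if necessary, with independent draws. The resulting pair $(z,F)$ has the law specified in Section 4.1.

The actual probe returns $U=Z_kW$, where on $E_k$

$$W=\frac{\mathbf 1\{\text{all entries read are visible}\}}{p_kq_k^{|A_k|-1}},$$

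and we set $W=1$ off $E_k$. Given all lists and choices, $W$ has mean one. Hence $\mathbb EU=\mathbb EZ_k$.

We also have $p_k\ge q_k^2/2$. Indeed, as functions of the rate $\lambda$, both sides vanish at zero, and their derivatives are $\lambda e^{-\lambda}$ and $(1-e^{-\lambda})e^{-\lambda}$. Thus

$$W\le2q_k^{-2k},\qquad \mathbb EU^2\le2q_k^{-2k}\,\mathbb EZ_k^2.\tag{9}$$

**Covariance of two probes.** Let $U=Z_kW$ and $U'=Z_k'W'$ be two probes. Let $O$ be the event that their transcripts share a cell.

Off $O$, the weights are conditionally independent. A pair of transcripts with disjoint cells has probability equal to the product of their probabilities. Since $Z_k\ge0$, we get $\mathbb E[UU'\mathbf 1_{O^c}]\le(\mathbb EZ_k)^2$.

Now condition on the first transcript, which uses a set $\Gamma$ of fewer than $2k$ cells. The lists outside $\Gamma$ keep their original law. Until it first selects a cell in $\Gamma$, the second probe therefore behaves as an unconditioned probe.

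The choice of a cell at $x$ is independent of whether $x$ is reached. By (4), an unconditioned probe selects a given cell at $x$ with probability at most $2k\nu(x)/B_x$. This is at most $4k\lambda_k/m$, because $B_x\ge\lambda(x)/(2\lambda_k)$. Hence

$$\Pr(O\mid\text{first transcript})\le8k^2\lambda_k/m.$$

The conditional mean of $WW'$ is at most $2q_k^{-2k}$, and $Z_kZ_k'\le(Z_k^2+Z_k'^2)/2$. By symmetry,

$$\operatorname{Cov}(U,U')\le\mathbb E[UU'\mathbf 1_O]\le2q_k^{-2k}\,\frac{8k^2\lambda_k}{m}\,\mathbb EZ_k^2.\tag{10}$$

**Conclusion.** On $E_k$ we have $Y_k\le Y_\kappa$, and (5) gives $Y_k-Y_{k-1}\le2\tau_{k-1}$. Thus $Z_k\le4\tau_{k-1}Y_\kappa$, and $\mathbb EZ_k^2\le256H^2\gamma^{2k}\sigma^2$. Combining this with (6), (9) and (10),

$$\operatorname{Var}(\bar U_k)\le\frac{2q_k^{-2k}(1+8k^2\lambda_k)}{m}\,\mathbb EZ_k^2\le CH^3k^2\sigma^2\varepsilon^2.$$

Since $\mathbb E\hat N^2=\sigma^2$, Minkowski's inequality gives $\|\hat N^2-\sigma^2\|_2\le CH^{3/2}L^2\sigma\varepsilon$. This step needs no independence between levels.

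If $\sigma=0$, then $\hat N=0$ almost surely. Otherwise $|\hat N-\sigma|\le|\hat N^2-\sigma^2|/\sigma$. In both cases,

$$\|\hat N-\sigma\|_2\le CH^{3/2}L^2\varepsilon.$$

Add (8) and use $L\le2H\log(12/\varepsilon)$. ∎

### A.3 Proof of Theorem 1(b)

Call $\Delta>0$ a **hidden gap** if there are two priors on deterministic two-action instances with marginal $\nu$ such that:

- under the first, the rewards are always equivalent;
- under the second, every admissible comparison is always at least $\Delta$;
- the two laws of the sample are within total variation distance $1/2$.

Any test between these priors has error probabilities summing to at least $1/2$. Thresholding an estimator at $\Delta/2$ shows that, on some instance, it errs by at least $\Delta/2$ with probability at least $1/4$. It therefore suffices to find a large hidden gap.

**Lemma 2 (Rare Action).** *There is a hidden gap with $\Delta^2=1/(8Hm)$.*

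*Proof.* Let both actions lead to $\bot$ from every state, and let the initial distribution be $\nu$. Sample the first action with probability $1/(2m)$. Take $R_B=0$, and let $R_A$ be either zero or the indicator of the first action. The two samples coincide unless that action is drawn, which has probability at most $1/2$.

Both constant policies are $(2m/H)$-covered. In the second case, their $R_A$-returns differ by $1/H$. Apply (2). ∎

**Lemma 3 (Hidden Forks).** *Suppose that $u$ states have rates $\lambda(s)\in[\bar\lambda/2,\bar\lambda]$, and put $\bar q=1-e^{-\bar\lambda}$. If an integer $k\ge2$ satisfies $u\ge80k^3$ and $u\bar q^{\,2k-2}\le2$, then there is a hidden gap with*

$$\Delta^2=\frac{\gamma^{2k}\,u\bar\lambda}{2560\,Hk^3m}.$$

*Proof.* **Construction.** Put $w=\lfloor u/(k+1)\rfloor$ and $g=\lfloor w/(40k^2)\rfloor$. Then $g\ge u/(160k^3)$. Sort the $u$ states by increasing $\nu$, and form consecutive layers $0,\dots,k$ of $w$ states each. The sampling policy is uniform.

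For $1\le t<k$, join layer $t$ to layer $t+1$ by an independent uniform bijection, which both actions follow. This creates $w$ disjoint *lines*, indexed by their states in layer 1. Fix $g$ *roots* in layer 0. The two actions at root $i$ lead to lines $2i-1$ and $2i$, which are *partners*. The other $w-2g$ lines are *decoys*.

All remaining transitions lead to $\bot$. Each non-terminal state has at most one predecessor, of no greater mass, so (1) holds. The initial distribution is uniform on the roots.

Give each line a sign. On transitions leaving layer $k$, let $R_A$ indicate a positive line and $R_B$ a negative line. All other rewards are zero. Partners have equal signs under the first prior and opposite signs under the second. Subject to this, the signs are independent and uniform.

**Separation.** Under the first prior, $R_A-R_B=\nabla\phi$ for the following potential. On layer $t$ of a line with sign $\varsigma$, set $\phi=-\gamma^{k-t}\varsigma$. At its root, if it has one, set $\phi=-\gamma^k\varsigma$. Set $\phi=0$ elsewhere.

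Under the second prior, let $\pi$ choose the positive line at each root and let $\pi'$ choose the negative line. Then $R_B$ prefers $\pi'$, while $J_{R_A}(\pi)-J_{R_A}(\pi')=\gamma^k/H$. Each transition used has occupancy at most $1/(Hg)$ and $\mathcal D$-mass at least $\bar\lambda/(4m)$. Both policies are therefore $K$-covered with $K=4m/(Hg\bar\lambda)$. By (2),

$$\delta^2\ge\frac{\gamma^{2k}g\bar\lambda}{16Hm}\ge\Delta^2.$$

**Indistinguishability.** Giving the observer more information can only increase total variation. Raise all rates in layers $1,\dots,k-1$ to $\bar\lambda$, and reveal all transitions from the other states. Apart from randomness independent of the instance, the observation then consists of the covered states in these layers, their successors, and the signs at layer $k$.

The *cut* of a line is the last layer in $\{1,\dots,k-1\}$ at which it is uncovered, or $0$ if there is none. The cuts are independent, identically distributed, and independent of the signs. The probability that some pair of partners both have cut $0$ is at most $g\bar q^{\,2k-2}\le1/4$.

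Suppose this does not happen. In each pair of partners, call the first line with a positive cut *hidden*. Call every decoy with a positive cut hidden as well. Split a hidden line with cut $j$ into its *head*, in layers $1,\dots,j$, and its *tail*, in layers $j+1,\dots,k$. Let $\mathcal G$ consist of:

- the set of covered states;
- all non-hidden lines, with their signs;
- all heads, and the unordered set of tails, without signs.

The law of $\mathcal G$ is the same under both priors, because it contains exactly one sign from each pair of partners. The observation is determined by $\mathcal G$ and the signs of the tails.

Reattaching tails among heads with the same cut changes neither the cuts nor $\mathcal G$. Given $\mathcal G$, these attachments are thus uniform and independent across cuts. The tail signs are consequently independent across cuts and exchangeable within each cut. Only the number of positive tails at each cut can distinguish the priors.

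Let $r_j$ be the number of decoys with cut $j$. Let $g_j$ be the number of other hidden lines with cut $j$, and let $a_j$ of these have a positive partner. Under the two priors, the number of positive tails is respectively

$$a_j+\mathrm{Bin}(r_j,\tfrac12)\qquad\text{and}\qquad g_j-a_j+\mathrm{Bin}(r_j,\tfrac12).$$

The total variation between $\mathrm{Bin}(r,\frac12)$ and its unit shift is its largest point mass, which is at most $(r+1)^{-1/2}$. The two displayed laws are therefore within $|2a_j-g_j|/\sqrt{r_j+1}$ of each other.

Given the cuts, $2a_j-g_j$ is a sum of $g_j$ independent uniform signs, so its second moment is $g_j$. Let $\theta_j$ be the probability that a line has cut $j$. The number of non-decoy lines with cut $j$ bounds $g_j$, has mean $2g\theta_j$, and is independent of $r_j\sim\mathrm{Bin}(w-2g,\theta_j)$. Also,

$$\mathbb E\frac1{r_j+1}\le\frac1{(w-2g)\theta_j}.$$

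By Cauchy–Schwarz, each cut contributes at most $\sqrt{2g/(w-2g)}\le1/(4k)$ to the expected conditional total variation. Summing over cuts and adding the excluded event gives at most $1/2$. ∎

**Proof of Theorem 1(b).** Put $\Lambda=\log(2nmH)$. Choose $q\le\gamma$ attaining at least half the supremum in (3). Write $M=M(q)$ and $\beta=\log\gamma/\log q\in(0,1]$, so that

$$m\varepsilon^2\le2(1+M)^{1-\beta}.\tag{11}$$

If $M<2$, Lemma 2 suffices. Assume that $M\ge2$.

The states counted by $M$ have rates at most $\log H\le H$. Those with rates at most $1/n$ contribute at most $1$ in total. The others fall into at most $2\Lambda$ dyadic classes of rates. Choose the class with the largest total rate, and let it have $u$ states and maximum rate $\bar\lambda$. Then

$$\frac{M}{4\Lambda}\le u\bar\lambda\le2M,\qquad \bar q\le\min\{q,\bar\lambda\}.$$

Let $k\ge2$ be the least integer with $Mq^{2k-3}\le1$. Then $u\bar q^{\,2k-2}\le u\bar\lambda\,q^{2k-3}\le2$. Minimality gives $2k\le5+\log M/\log(1/q)$. Since $\log(1/q)\ge1/H$ and $M\le m$, we obtain

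$$k\le2H\Lambda,\qquad \gamma^{2k}\ge\gamma^5M^{-\beta}.$$

If $u\ge80k^3$, Lemma 3 and (11) give a hidden gap with

$$\Delta^2\ge\frac{c\,M^{1-\beta}}{mH^4\Lambda^4}\ge\frac{c'\varepsilon^2}{H^4\Lambda^4}.$$

If $u<80k^3$, then $M\le4\Lambda u\bar\lambda\le CH^4\Lambda^4$. Lemma 2 and (11) now give $\Delta^2\ge c\varepsilon^2/(H^5\Lambda^4)$. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Here $M(q')=m$ for $q'\ge q$, and $M(q')=0$ otherwise. The exponent in (3) decreases with $q'$. Hence $\varepsilon^2=1/m$ if $q\ge\gamma$, and $\varepsilon^2=(1+m)^{1-\log\gamma/\log q}/m$ if $q<\gamma$. Apply Theorem 1. ∎

**Corollary 2.** Put $a=\log(1/\gamma)$, $\omega=\log(nH)$, $\ell=\log(1/q)$ and $\ell_0=\omega-\log m$. A state with $q(s)\le q\le\gamma$ has $\lambda(s)\le q/(1-q)\le Hq$. Thus $M(q)\le\min\{m,nHq\}$, and

$$(1+M(q))^{1-a/\ell}\le1+\exp\bigl((\omega-\max\{\ell,\ell_0\})(1-a/\ell)\bigr).$$

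The argument of the exponential increases for $\ell\le\ell_0$. For $\ell\ge\ell_0$ it equals $\omega+a-\ell-a\omega/\ell$. This is decreasing once $n$ is large enough that $\ell_0\ge\sqrt{a\omega}$. Hence, uniformly in $\nu$,

$$\varepsilon^2\le\frac1m+m^{-a/\ell_0}\ \longrightarrow\ \gamma^{1/\alpha-1}.$$

The function $x\log^2(12/x)$ increases on $(0,\sqrt2]$, so Theorem 1(a) gives the upper bound. For the lower bound, apply Lemma 3 with $u=n$, $\bar\lambda=n^{-\alpha}$ and $k=1+\lceil1/(2\alpha)\rceil$. ∎

**Corollary 3.** For equivalent rewards, the potential equals $-V_F$ and is bounded by $H$, so the test accepts. Conversely, if the test accepts, telescoping gives $|X_k|\le2H\gamma^k$ on every sampled fork of every depth $k$. Then $\hat D_{\rm FTRD}=0$. By Theorem 1(a) and Markov's inequality, this has probability at most $\eta^2/D_{\rm FTRD}^2$. ∎

**Corollary 4.** The target lies in $[0,1]$, so we may assume that $\eta\le r/100$. Put $a=\|R_A\|_*$, $b=\|R_B\|_*$ and $t=b/(a+b)$. Let $R_t=tR_A-(1-t)R_B$ and $y=\|R_t\|_*$. The target equals $y(1/a+1/b)/2$.

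Substitute $\hat a=\hat N(R_A)$, $\hat b=\hat N(R_B)$ and $\hat y=\hat N(R_{\hat t})$, where $\hat t=\hat b/(\hat a+\hat b)$. Return zero if a denominator vanishes. With probability at least $0.98$, both $\hat a$ and $\hat b$ are within $10\eta$ of their targets. In that case $|\hat t-t|\le\zeta:=C\eta/r$.

Use the same probes for every parameter $t'\in[0,1]$. If $|t'-t|\le\zeta$, each $Y_k$ changes by at most $\xi=4H\zeta$. Each $Z_k$ therefore changes by at most $2\xi(2|X|+\xi)$, where $X$ is computed for $R_t$. Since the weights have conditional mean one,

$$\mathbb E\sup_{|t'-t|\le\zeta}\bigl|\hat N(R_{t'})^2-\hat N(R_t)^2\bigr|\le2L\xi(2y+\xi).$$

Put $\eta'=HL\eta/r$. Combine this bound with Markov's inequality and Appendix A.2 applied to $R_t$. With overall probability at least $0.9$, we obtain $|\hat y^2-y^2|\le C\eta'(y+\eta')$. Considering the cases $y\ge\eta'$ and $y<\eta'$ gives $|\hat y-y|\le C\eta'$. The final error is at most $C\eta'/r$. ∎

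### A.5 Proof of Theorem 2

**Construction.** Use two actions and the uniform sampling policy. On half of the states, both actions lead to $\bot$, and $R_A=R_B$ is the indicator of the first action. All three canonical rewards equal $\pm\frac12$ there.

Divide the other states into $n/4$ closed pairs, each with a parameter $y\in[0,1]$. The first action stays in place. The second moves to the other state of the pair with probability $1-y$, and otherwise stays. Condition (1) holds. Label the two states of each pair by $h=\pm1$, and set $R_A(s,a,s')=(1+h(s))/2$ and $R_B=0$ there.

Constants are shaping terms on a closed pair, so $R_A$ is equivalent there to $h(s)/2$. Since $\mathbb E[h(s')\mid s]=y\,h(s)$, the reward $h(s)$ has value function $h/(1-\gamma y)$. Its mean squared canonical reward on the pair is

$$f(y)=\frac{\gamma^2(1-y)^2}{(1-\gamma y)^2},\qquad \frac{\gamma^2(1-y^2)}{(1-\gamma y)^2},\qquad \frac{\gamma^2(1-y^2)}{1+\gamma^2-2\gamma y}$$

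for VAL, VALPotential and MinimalPotential, respectively. For the last formula, symmetry and convexity allow $\phi=vh$, and one minimizes $1-2v(1-\gamma y)+v^2(1+\gamma^2-2\gamma y)$ over $v$.

Let $\bar f$ be the average of $f(y)$ over the pairs. The squared distance is $\bar f/8$. The canonical rewards have squared norms $(1+\bar f)/8$ and $1/8$, and the cosine of their angle is $(1+\bar f)^{-1/2}$. Since $f$ is bounded on $[0,1]$, $\bar f$ is a Lipschitz function of either the unnormalized or the normalized distance. It suffices to bound the error in estimating $\bar f$.

**Two priors.** Let $J=\lceil2\log n/\log\log n\rceil$. Independently for each pair, set $y=j/J$, where $j\sim\mathrm{Bin}(J,\frac12)$ is conditioned to be even under one prior and odd under the other. For smooth $\psi$, the mean value theorem for finite differences gives

$$|\mathbb E_{\rm even}\psi-\mathbb E_{\rm odd}\psi|=2^{1-J}\Bigl|\sum_{j=0}^J(-1)^j\binom Jj\psi(j/J)\Bigr|=2^{1-J}J^{-J}|\psi^{(J)}(\xi)|\tag{12}$$

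for some $\xi\in[0,1]$. In particular, the priors agree on polynomials of degree below $J$.

The number of samples from a pair is Poisson$(2\lambda)$, independently of $y$. When this number is below $J$, the likelihood of those samples is a polynomial in $y$ of degree below $J$. The two laws of the whole sample are therefore within total variation $n(2\lambda)^J/J!=o(1)$.

**Separation.** Each of the three functions $f$ has exactly one pole $y_0$. It is real, exceeds one, and has order at most two. Thus

$$f(y)=\text{(affine function)}+\frac{b_1}{y_0-y}+\frac{b_2}{(y_0-y)^2},\qquad(b_1,b_2)\ne(0,0),$$

and for $J\ge2$,

$$f^{(J)}(y)=J!\,\frac{b_1(y_0-y)+b_2(J+1)}{(y_0-y)^{J+2}}.$$

For large $J$, its absolute value is at least $c_\gamma J!\,y_0^{-J}$ throughout $[0,1]$. By (12) and $J!\ge(J/e)^J$, the two prior means of $\bar f$ differ by at least

$$c_\gamma(2ey_0)^{-J}=n^{-O_\gamma(1/\log\log n)}.$$

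Under either prior, $\bar f$ has standard deviation $O_\gamma(n^{-1/2})$, which is negligible compared with this gap. An estimator with error below a sufficiently small constant fraction of the gap would distinguish the priors with probability bounded away from $1/2$. This contradicts the total variation bound. ∎
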